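# Who holds the stake? Market power between staking and on-chain lending

Claude

*Autonomous unpublished manuscript*

## Abstract

On-chain lending competes with staking for the tokens of a Proof of Stake (PoS) network. Chitra studied how much stake this competition removes. We ask who holds the stake that remains. We keep his two-state lending model and let a fixed set of risk-neutral token holders play, at every block, the Nash equilibrium of the one-block game between staking and lending. There is an explicit critical inflation rate, independent of the number of holders and of their wealth, below which stake majorizes wealth and above which wealth majorizes stake.

Our main result determines the long-run outcome for every constant inflation rate. If the number of holders is below an explicit capacity, each of them almost surely produces a positive fraction of all blocks. Otherwise, one of them almost surely produces all but finitely many. When interest is fully reinvested, the holders coexist exactly when staking pays *less* than lending. When no interest is reinvested and borrowing demand is below an explicit threshold, every deterministic monetary policy with unbounded supply ends in monopoly.

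## 1 Introduction

A PoS network chooses block producers in proportion to the tokens that they lock. Its security depends on the amount locked and on how that amount is divided among its owners. Chitra [1] showed that lending contracts threaten the first quantity, because holders leave staking when lending pays more. He recommended calibrating block rewards above lending yields. His agents treat the lending rate as given, although the contract computes it from their deposits by a public formula.

In this paper, agents take that formula into account, and we study the second quantity. A lending contract turns out to select validators by size. Over time this selection can produce monopoly, a small oligopoly or exact equality, even though the agents have identical preferences and the block lottery is proportional.

### From the amount of stake to its owners

The following thought experiment shows the mechanism.

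> Suppose that lending pays more than staking. Who would stake at all?

A small holder would not. A large holder might, because withdrawing a token from the pool raises the rate on everything that it still lends. The largest holders therefore become the validators. They also earn less per token than everyone else. Which effect prevails depends on the lending curve, the monetary policy and the fraction of interest that is reinvested.

The standard theory of stake concentration assumes that all tokens are staked. Shares then follow a Pólya urn and are martingales [2, 3], and Tang [4] shows that fast-growing rewards give everything to one random investor. Other behavior has been obtained from a non-proportional lottery [5] and from slashing combined with staking derivatives [6]. Perepelitsa [7] studies centralization caused by an exogenous outside return that only one class of price-taking agents can access.

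Market power has been studied in static models. Zhang and Wang [8] analyze a Nash equilibrium among stakers. Baude, Danos and El Khalloufi [9] solve the problem of a single lender who moves the rate, and leave the game among lenders open. Khan and Cool [10] characterize when a lender gains by withdrawing. Our one-block game is a splittable congestion game on two links. For convex costs, which ours are not, it is known that larger players use each link more [11] and do worse on average [12].

To our knowledge, the wealth dynamics generated by market power in both markets have not been analyzed. We obtain three outcomes that are impossible in the proportional urn: permanent coexistence under exponential inflation, and almost sure monopoly or almost sure equality under polynomial inflation. Sections 2 and 3 give the assumptions and the model. Section 4 states the results, of which Claim 7 is the main one, and §5 evaluates them for Compound's parameters. Notation and proofs are in the appendix.

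## 2 Protocol Assumptions

As in [1], time is discrete, sampling is truly random, each block has one producer, and there are no fees or unbonding delays. We omit slashing and take an epoch to be one block.

**Assumption 1 (Identity).** There are $n\ge2$ agents, each with positive initial wealth.

An agent is an owner. Splitting tokens among addresses changes no payoff.

**Assumption 2 (Money Supply).** Block rewards $R_t>0$ are deterministic, and the supply satisfies $S_{t+1}=S_t+R_t$.

**Assumption 3 (Behavior).** At each block, agents play a pure Nash equilibrium of the game in which each maximizes its expected income from that block.

This replaces the Markowitz rule of [1]. Our results do not cover risk-averse or forward-looking agents.

**Assumption 4 (Interest).** Borrowers buy from the agents the tokens with which they pay interest. Each lender sells them a fraction $1-\theta$ of its interest, where $\theta\in[0,1]$. The remainder is bought from all agents in proportion to their holdings. These sales do not enter payoffs.

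Some such rule is needed because interest mints no tokens. We call $\theta$ the *reinvestment rate*. At $\theta=0$, interest is cashed out and balances change only through block rewards. At $\theta=1$, the two kinds of income compound alike.

## 3 Model

### 3.1 PoS Model

Agent $i$ owns $W_i(t)$ tokens, a share $w_i=W_i/S_t$ of the supply. It stakes $x_i\in[0,w_i]$ and lends $\ell_i=w_i-x_i$. The staked fraction is $z=\sum_i x_i$ and the lent fraction is $\ell=1-z$. Agent $i$ wins the block with probability $p_i=x_i/z$, and nobody wins if $z=0$. The inflation rate is $\epsilon_t=R_t/S_t$.

### 3.2 Lending Model

We use the two-state model of [1], in which borrowing demand is $kS_t$ for a constant $k>0$. The lending rate is
$$\gamma(\ell)=(1-\gamma_0)\,U(\beta_0+\beta_1U),\qquad U=\frac{k}{k+\ell},\qquad \beta_0,\beta_1,\gamma_0\in(0,1).$$
Let $\eta=-\gamma'/\gamma$. The elasticity of the rate is
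$$\sigma(\ell)=\ell\,\eta(\ell)=(1-U)\,\frac{\beta_0+2\beta_1U}{\beta_0+\beta_1U}<2 .$$
Write $\sigma_1=\sigma(1)$ and $k^*=(\beta_1-\beta_0)/(\beta_1+\beta_0)$. If $k<k^*$, define
$$z^*=1-\frac{k}{k^*},\qquad \epsilon^*=z^*\gamma(1-z^*)=(1-\gamma_0)\,\frac{\beta_1^2-\beta_0^2}{4\beta_1}\Big(1-\frac{k}{k^*}\Big).$$
Otherwise set $z^*=\epsilon^*=0$. Direct calculation shows that $\sigma(\ell)-1$ has the sign of $k^*\ell-k$. For $z>0$, this is the sign of $z^*-z$.

### 3.3 State Transition

The payoff of agent $i$, as a fraction of the supply, is
$$\Pi_i=\epsilon\,p_i+\gamma(\ell)\,\ell_i .$$
If agent $I$ wins the block, Assumption 4 gives the new shares
$$w_i'=\frac{w_i+\theta\gamma\ell_i+\epsilon\,\mathbf 1\{I=i\}}{D},\qquad D=1+\theta\gamma\ell+\epsilon. \tag{1}$$
We write $r=\epsilon/(z\gamma)$ for the ratio of the staking yield to the lending rate, and $m$ for the number of agents who stake.

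## 4 Formal Properties

We begin with a single block.

**Claim 1.** *For every $\epsilon>0$ and every positive wealth distribution $w$, there is exactly one pure Nash equilibrium. It satisfies*
$$p_i=\min\{w_i/z,\ (a+bw_i)_+\},\qquad a=\frac{r-1}{r+\eta z},\quad b=\frac{\eta}{r+\eta z}. \tag{2}$$

We compare concentration by majorization. The relation $p\succ w$ means that, for every $j$, the $j$ largest entries of $p$ sum to at least as much as those of $w$.

**Claim 2.** *For every $n$ and $w$, the equilibrium has the following properties.*

1. *If $\epsilon<\epsilon^*$, then $r<1$, $z<z^*$, $p\succ w$, and $p_i\le\sigma_1w_i$ for all $i$.*
2. *If $\epsilon=\epsilon^*$, then $r=1$, $z=z^*$ and $p=w$.*
3. *If $\epsilon>\epsilon^*$, then $r>1$, $z>z^*$, $p\prec w$, and every agent stakes.*

Taking expectations in (1) gives
$$\bar w:=\mathsf E[w'\mid w]=w+s(p-w),\qquad s=\frac{\epsilon}{D}\Big(1-\frac{\theta}{r}\Big). \tag{3}$$
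Wealth therefore drifts toward concentration when $\theta<r<1$, and toward equality when $r<\theta$ or $r>1$.

When $r<1$, a population of $N$ equal holders has $r=(N-\sigma)/(N-1)$. Setting this equal to $\theta$ defines the *capacity*
$$N(z)=1+\frac{\sigma(1-z)-1}{1-\theta}\qquad(0\le z<z^*),$$
with $N=\infty$ if $\theta=1$. We say that *monopoly* occurs if one agent produces all but finitely many blocks.

### 4.1 Deflationary Monetary Policy

**Claim 3.** *There is a constant $C$, depending only on the lending curve, such that every equilibrium has either $m=1$ or $z\le C\epsilon$.*

A capped supply has $\epsilon_t\to0$, so it cannot keep both a fixed fraction of the tokens staked and two validators. The same holds for polynomial inflation.

### 4.2 Inflationary Monetary Policy

If borrowing demand is low and interest is cashed out, no unbounded schedule prevents monopoly.

**Claim 4.** *Let $k<k^*$ and $\theta=0$. For every policy with $S_t\to\infty$, monopoly occurs almost surely. If also $\epsilon_t\to0$, then the monopolist is eventually the only staker and $z_t\to z^*$.*

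In the second case the staked fraction can look healthy, although all of the stake belongs to one lender who is supporting its own interest rate.

#### 4.2.1 Polynomial Inflation

Here we assume
$$\textstyle\sum_t\epsilon_t=\infty,\qquad\sum_t\epsilon_t^2<\infty. \tag{4}$$
This covers $R_t=R_0(t+1)^\alpha$ for every $\alpha\ge-1$.

**Claim 5.** *Assume (4), $k<k^*$ and $\theta>0$. The following hold almost surely.*

1. *If $n<N(0)$, then $w(t)$ and $p(t)$ converge to the uniform distribution.*
2. *If $n\ge N(0)$, then the fraction of the stake held by the $\lfloor N(0)\rfloor$ largest stakers tends to $1$.*

The bound in the second part does not grow with $n$. When borrowing demand is high, the outcome is different.

**Claim 6.** *Assume (4) and $k>k^*$. Almost surely, $w(t)$ converges to the uniform distribution on a random nonempty set $A$ of agents. Suppose further that $\theta=0$ and $\sup_{t'\ge t}\epsilon_{t'}=O(\epsilon_t)$. Then the sets that $A$ equals with positive probability are exactly:*

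1. *the set of all agents, if $\sum_t R_t^{-1}=\infty$;*
2. *the sets of at least two agents, if $\sum_t R_t^{-1}<\infty$ and $\sum_t R_t^{-1/2}=\infty$;*
3. *all nonempty sets, if $\sum_t R_t^{-1/2}<\infty$.*

Chitra remarks that linear and quadratic block rewards are hard to compare formally. For $k>k^*$, $\theta=0$ and $n\ge3$, Claim 6 separates them. Linear rewards equalize all holders almost surely, while quadratic rewards exclude some holders permanently with positive probability.

#### 4.2.2 Exponential Inflation

Let $\epsilon_t=\epsilon$ be constant. If $\epsilon<\theta\epsilon^*$, let $z_\theta\in(0,z^*)$ be the unique solution of $\theta z\gamma(1-z)=\epsilon$, and set $N^*=N(z_\theta)$. Otherwise set $N^*=1$.

**Claim 7.** *For all $k$, $\theta$ and $\epsilon$, and all initial wealths, the following dichotomy holds.*

1. *If $n<N^*$, then $z_t>z_\theta$ for all $t$ and every share stays above a deterministic positive constant. Almost surely, the blocks produced by each agent have positive lower density.*
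2. *If $n\ge N^*$, then monopoly occurs almost surely.*

For $\theta=1$, the holders coexist if and only if $\epsilon<\epsilon^*$, that is, if and only if staking pays less than lending. The reason is that an unlucky holder stops staking and recovers by lending at the higher rate. For $\theta<1$, one additional holder can turn coexistence into monopoly.

### 4.3 Conclusions

By Claim 3, keeping several validators and a fixed staked fraction requires inflation bounded away from zero. By Claim 7, a constant inflation rate that lifts the staking yield to the lending rate or above ends in monopoly, for every $\theta$. The constant rates that avoid both failures are exactly those with $n<N^*$. The advice of [1] thus protects the amount of stake, but under Assumption 3 it does not protect its distribution.

## 5 A Numerical Example

Take the Compound V2 values quoted in [1], $\beta_0=0.05$ and $\beta_1=0.45$, and neglect $\gamma_0$. Rescaling $\beta_0$, $\beta_1$ and $\epsilon$ together does not change the equilibrium, so rates may be read as annual. Then $k^*=4/5$. For $k=1/4$, the formulas give $\sigma_1=46/35$, $z^*=11/16$ and $\epsilon^*=11/144\approx7.6\%$.

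| Reinvestment | Inflation | Long-run outcome |
|---|---|---|
| $\theta=0$ | polynomial | One agent stakes $11/16$ of the supply. |
| $\theta=0.9$ | polynomial | Equality if $n\le4$; otherwise at most four agents hold the stake. |
| $\theta=0.9$ | constant, about $0.91\%$, so that $z_\theta=1/4$ | Coexistence if $n\le3$; otherwise monopoly. |
| $\theta=1$ | constant | Coexistence below $\epsilon^*$; otherwise monopoly. |

## 6 Conclusions and Future Work

When holders account for their effect on the lending rate, the lending curve helps decide who validates. We have found the resulting phase boundary exactly for constant inflation, and described polynomial inflation for $k\ne k^*$.

The dynamic results are asymptotic. We give no useful bound on the time to monopoly, which may be very long when per-block rates are small. We have not treated $k=k^*$ under (4), or identified the possible sets $A$ in Claim 6 when $\theta>0$. The most useful extensions would be to forward-looking or risk-averse agents, and to borrowing demand that responds to the rate.

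# Appendix

## A Notation

The history before block $t$ is $\mathcal F_t$. Positive constants $c,C$ may change from line to line and never depend on $t$. We write $w_A=\sum_{i\in A}w_i$, $x_{-i}=z-x_i$ and $\bar\sigma=\max_{[0,1]}\sigma<2$.

The *leader* is a richest agent and is labeled $1$. We put $u=1-w_1$ and $q=1-p_1$. By (2), $p_1\ge1/n$.

We use the following standard facts.

- **Majorization.** If a probability vector $v$ is ordered like $w$ and $v_i/w_i$ is nondecreasing in $w_i$, then $v\succ w$. If the ratio is nonincreasing, then $v\prec w$. Symmetric convex functions are monotone for $\succ$.
- **Lévy's zero-one law.** If $\Pr[E\mid\mathcal F_t]\ge c$ for all large $t$, then $\Pr[E]=1$.
- **Robbins–Siegmund [14].** Suppose that nonnegative adapted processes satisfy $\mathsf E[Y_{t+1}\mid\mathcal F_t]\le Y_t-A_t+B_t$ and $\sum B_t<\infty$. Then almost surely $Y_t$ converges and $\sum A_t<\infty$.
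- **Marshall's inequality [15].** A martingale started at $0$, with variance at most $v^2$ at all times, stays above $-\lambda$ with probability at least $\lambda^2/(\lambda^2+v^2)$.

## B The Lending Curve

Fix $\epsilon$ and regard $\gamma,\eta,\sigma,r$ as functions of $z$ through $\ell=1-z$. Primes on $\gamma$ still denote derivatives in $\ell$. Note that $z\gamma$ is strictly increasing and $r$ is strictly decreasing. Define
$$\psi=z+1/\eta,\qquad\chi=z+r/\eta,\qquad\text{so that}\quad a+bw_i=1-\frac{\psi-w_i}{\chi}. \tag{5}$$
With $B=\beta_0+2\beta_1U$, we have $|\gamma'|=(1-\gamma_0)BU^2/k$. Hence
$$1-\psi=\frac{\sigma-1}{\eta}=\frac{k(\beta_1-B)}{B},\qquad\psi'=\frac{2\beta_1^2U^2}{B^2}>0,\qquad\psi(0)=\frac1{\sigma_1}. \tag{6}$$

Let $\nu=\gamma\gamma''/\gamma'^2$. The function $\gamma$ is a positive combination of $(k+\ell)^{-1}$ and $(k+\ell)^{-2}$. It is therefore log-convex and satisfies $\ell\gamma''<3|\gamma'|$, which says that $\nu\ge1$ and $\nu\sigma<3$. Differentiating (5) gives
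$$\psi'=2-\nu,\qquad\chi'=1-r\nu-\frac{r}{\eta z}<1-r\nu. \tag{7}$$

For a nonempty set $A$ of agents, define
$$F_A=(|A|-1)\chi-|A|\psi+w_A=\frac{(|A|-1)r-|A|+\sigma}{\eta}-(1-w_A). \tag{8}$$

**Lemma 1.** *If $F_A(z)\ge0$, then $F_A>0$ on $(0,z)$.*

*Proof.* It suffices to show that $F_A'<0$ at every zero. Let $j=|A|$. If $j=1$, then $F_A'=-\psi'<0$. If $j\ge2$, then at a zero (8) gives $j-(j-1)r\le\sigma$. By (7),
$$F_A'<-j-1+\nu\big(j-(j-1)r\big)\le-3+\nu\sigma<0.\qquad\square$$

**Lemma 2.** *If $k<k^*$, then $\Phi=(1-\psi)(1+\theta\gamma)/D$ is nonincreasing on $[0,z^*]$.*

*Proof.* On this interval $\sigma\ge1$, so $\gamma\ell$ and $D$ are nondecreasing in $z$, and $B\le\beta_1$. The numerator is nonnegative. Its derivative is at most $-\psi'+(1-\psi)|\gamma'|$, which is at most $-2U^2+U^2<0$ by (6). $\square$

## C Proof of Claims 1–3

**First-order conditions.** The profile $z=0$ is not an equilibrium, since an arbitrarily small stake wins $\epsilon$. For $z>0$,
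$$\frac1{|\gamma'|}\frac{\partial\Pi_i}{\partial x_i}=\frac{\epsilon\,x_{-i}}{z^2|\gamma'|}-\psi(z)+w_i+x_{-i}.$$
This is strictly decreasing in $x_i$, so the first-order conditions are necessary and sufficient. When $x_{-i}=0$, the payoff jumps down at $x_i=0$, which does not affect this conclusion.

We can also write $\partial\Pi_i/\partial x_i=\gamma d_i$, where
$$d_i=r(1-p_i)-1+\eta\ell_i=(r+\eta z)(a+bw_i-p_i).$$
The conditions are $d_i\ge0$ if $x_i>0$, and $d_i\le0$ if $\ell_i>0$. Together they are equivalent to (2).

**Existence.** We use the share-function method of [13]. The sum over $i$ of the right side of (2) is continuous in $z$. It tends to $n$ as $z\to0$ and is at most $1$ at $z=1$. It therefore equals $1$ somewhere, and this gives an equilibrium.

**Claim 2.** Consider any equilibrium, and note that $bz<1$.

- If $r<1$, then $a<0$ and every agent lends. A staker has $\eta\ell_i=1-r(1-p_i)\ge p_i$, strictly unless $p_i=1$. A non-staker has $\eta\ell_i>0=p_i$. Summing gives $\sigma>1$.
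- If $r>1$, then $a>0$ and every agent stakes. A lender has $\eta\ell_i=1-r(1-p_i)<p_i$, and a non-lender has $\eta\ell_i=0<p_i$. Summing gives $\sigma<1$.
- If $r=1$, then $p=bw$. Hence $p=w$ and $b=1$, which means $\sigma=1$.

Thus $r-1$ has the sign of $z-z^*$. Since $\epsilon=r\cdot z\gamma$ and $z\gamma$ is increasing, this is also the sign of $\epsilon-\epsilon^*$.

By (2), $p$ is ordered like $w$. The ratio $p_i/w_i$ is nondecreasing in $w_i$ if $a<0$ and nonincreasing if $a>0$. This gives the majorization statements. Finally, if $r<1$, then $w_i=zp_i+\ell_i\ge p_i\psi(z)\ge p_i/\sigma_1$.

**Uniqueness.** By (2), it suffices to show that $z$ is unique. Suppose that $z<z'$ both give equilibria. Claim 2 excludes $\epsilon=\epsilon^*$.

If $\epsilon>\epsilon^*$, then on $[z,z']$ we have $r>1$, $\psi>1$, $\psi'>0$ and $\chi'<0$. By (2) and (5), every $p_i$ is strictly smaller at $z'$, which is impossible.

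If $\epsilon<\epsilon^*$, then $p_i=(a+bw_i)_+$. Since $\sum_{i\in A}(a+bw_i)-1=F_A/\chi$, an equilibrium satisfies
$$F_A(z)\le0\ \text{ for all }A,\text{ with equality for the set of stakers.} \tag{9}$$
Lemma 1, applied to the stakers at $z'$, now contradicts (9) at $z$.

**Claim 3.** Sum the conditions on $d_i$, first over the stakers and then over all agents. This gives
$$r<1:\quad(m-1)r\ge m-\sigma,\quad(n-1)r\le n-\sigma;\qquad\quad r>1:\quad(n-1)r\ge n-\sigma. \tag{10}$$
Hence $m\ge2$ implies $r\ge r_0:=\min\{1,2-\bar\sigma\}>0$. Whenever $r\ge r_0$, we have $z\le\epsilon/(r_0\gamma(1))$. $\square$

We record three consequences for later use. First, if the leader lends, then $d_1=0$, which can be written in either of the forms
$$u=1-\psi(z)+\chi q,\qquad q^2=\gamma\,(1-\eta\ell_1)\,x_{-1}/\epsilon. \tag{11}$$
Second, an agent $j$ who loses the block has
$$\frac{w_j'}{w_j}=\frac{1+\theta\gamma-\theta\gamma z\,p_j/w_j}{D},\qquad\text{where}\quad\frac{1+\theta\gamma}{D}=1-s. \tag{12}$$
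Third, both $p_i$ and $\ell_i$ are nondecreasing in $w_i$, by (2) and $bz<1$. So $\bar w$ is ordered like $w$, and the losers of a block keep their order.

## D Dynamics for Small Inflation

Let $r_n=(n-\sigma_1)/(n-1)$ and $V(w)=\sum_jw_j(\max_iw_i-w_j)^2$. The function $V$ is continuous and vanishes exactly when $w$ is uniform on its support.

**Lemma 3.** *If $k>k^*$, then $r\ge1+c$. If $k<k^*$, then $r_n<1$ and $r\le r_n+O(\epsilon)$. In both cases $Q:=|\langle w,p-w\rangle|\ge cV(w)$ for all small $\epsilon$.*

*Proof.* If $k>k^*$, then $\bar\sigma<1$ and (10) applies. If $k<k^*$, then $\sigma_1>1$. In that case either $r<r_0\le r_n$, or $z=O(\epsilon)$ and (10) applies. In both cases it follows that $|a|\ge c$ for small $\epsilon$.

Now use the identity
$$\langle w,p-w\rangle=\sum_{i<j}(w_i-w_j)(p_iw_j-p_jw_i),$$
in which all terms have the same sign. For small $\epsilon$ we have $p_1=a+bw_1$, because $z\le1/(2n)$ when $k>k^*$. The term that pairs the leader with $j$ has absolute value:

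- $|a|(w_1-w_j)^2$, if $p_j=a+bw_j$;
- at least $w_j(w_1-w_j)/n$, if $p_j=0$;
- at least $w_j(w_1-w_j)$, if $p_j=w_j/z$, since then $k>k^*$ and $p_jw_1\ge2w_j$. $\square$

**Lemma 4.** *Assume (4). Suppose that $k>k^*$, or that $k<k^*$ and $\theta>r_n$. Then $w(t)$ converges almost surely to a vector that is uniform on its support.*

*Proof.* For large $t$, Lemma 3 and (3) show that $s$ has the sign of $r-1$ and that $|s|\ge c\epsilon_t$. Hence $\bar w_i/w_i$ is nonincreasing in $w_i$, and $\bar w\prec w$. Summation by parts gives $\langle\bar w,w-\bar w\rangle\ge0$. It follows that
$$\|w\|^2-\|\bar w\|^2\ge\max\{|s|Q,\ \|w-\bar w\|^2\}.$$

Let $f_j(w)=\sum_iw_i^j$ for $2\le j\le n$. Since $\|w'-\bar w\|\le2\epsilon_t$, Taylor's theorem gives
$$\mathsf E[f_j(w')\mid\mathcal F_t]\le f_j(\bar w)+C\epsilon_t^2\le f_j(w)+C\epsilon_t^2 .$$
By Robbins–Siegmund, each $f_j(w(t))$ converges. The case $j=2$ also gives $\sum\epsilon_tV(w(t))<\infty$ and $w(t+1)-w(t)\to0$.

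Power sums determine a vector up to permutation, so $w(t)$ has finitely many limit points. Its steps tend to zero, so it converges. Since $\sum\epsilon_t=\infty$, the limit is a zero of $V$. $\square$

**Lemma 5.** *Let $k<k^*$, $\epsilon_t\to0$, $\sum\epsilon_t=\infty$ and $\delta>0$. On the event that $s_t\ge\delta\epsilon_t$ for all large $t$, the vector $w(t)$ converges almost surely to a vertex of the simplex.*

*Proof.* Start at a large fixed time and stop when $s_t<\delta\epsilon_t$. Until then, $\bar w\succ w$ and the steps are $O(\epsilon_t)$. By Jensen's inequality the stopped processes $f_j(w(t))$ are bounded submartingales, and the drift of $f_2$ is at least $2sQ\ge c\epsilon_tV$. As in Lemma 4, on our event $w(t)$ converges to a vector that is uniform on its support.

Suppose that this support contains two agents $i\ne j$. Then $\lim\max w(t)\le1/2<1/\sigma_1$, so eventually $m\ge2$ by Claim 2. Thus $r\ge r_0$, the slope $b$ is bounded, and eventually $p_i,p_j\ge1/(2n)$. We exclude this possibility by the escape argument of Pemantle [16], adapted to arbitrary step sizes.

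Let $X_t=w_i(t)-w_j(t)$. Call $t$ *good* if $r_t<1$, $s_t\ge0$ and $p_i(t),p_j(t)\ge1/(2n)$. Let $H_T$ be the event that all $t\ge T$ are good and $X_t\to0$. At a good time:

- the drift of $X$ is $s(b-1)X$, and $b\ge1$ because $p\le bw$;
- the conditional variance of the step is at least $c\epsilon_t^2$;
- the step is at most $C\epsilon_t$ in absolute value.

From the first bad time $t\ge T$ onward, replace the steps of $X$ by independent fair steps $\pm\epsilon_t$. This does not change $X$ on $H_T$. The two bounds now hold at all times, and the drift never points toward $0$.

Condition on $\mathcal F_T$. Let $v^2=\sum_{t\ge T}\epsilon_t^2$, and let $\tau$ be the first $t\ge T$ with $|X_t|\ge\lambda$. Unless $\tau=T$, optional stopping for $X^2$ gives
$$cv^2\Pr[\tau=\infty]\le\lambda^2\Pr[\tau=\infty]+\big(\lambda+C\sup_{t\ge T}\epsilon_t\big)^2\Pr[\tau<\infty].$$
If $v=\infty$, take $\lambda=2$. Then $\tau<\infty$ almost surely, so $H_T$ is null.

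If $v<\infty$, take $\lambda^2=cv^2/2$. Since $\epsilon_t\le v$, we get $\Pr[\tau<\infty]\ge c'$. By Marshall's inequality, with conditional probability at least $c''$ the martingale part of $X$ after $\tau$ never moves $\lambda/2$ toward $0$. On that event, induction gives $|X_t|\ge\lambda/2$ for all $t\ge\tau$.

So $\Pr[H_T\mid\mathcal F_T]\le1-c'c''$ for all $T$. The events $H_T$ increase with $T$, so Lévy's law shows that each of them is null. $\square$

## E Proof of Claim 4

If $\epsilon$ is small and $m\ge2$, then (11) and Claim 3 give $w_1\le\psi(z)=1/\sigma_1+O(\epsilon)$. Hence there are $\epsilon_0\in(0,\epsilon^*)$ and $u_0>0$ such that
$$\epsilon\le\epsilon_0\ \text{ and }\ u\le u_0\quad\Longrightarrow\quad m=1. \tag{13}$$

**Case $\epsilon_t\to0$.** Here $s_t=\epsilon_t/(1+\epsilon_t)$, and $S_t\to\infty$ means $\sum\epsilon_t=\infty$. By Lemma 5, one agent's share tends to $1$. By (13), that agent is eventually the only staker. Then $\psi(z_t)=w_1\to1$, so $z_t\to z^*$.

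**Case $\epsilon_t\not\to0$.** Decrease $\epsilon_0$ so that infinitely many blocks have $\epsilon_t>\epsilon_0$. Call these blocks *large*. A win by the leader divides $u$ by $1+\epsilon_t$. We always have $q\le u/z^*$, because Claim 2 gives either $q\le u$ or $z>z^*$.

Suppose that $u\le u_1\le u_0$. By (13), the leader's first loss can occur only at a large block. The probability that it ever loses is at most $\sum_{j\ge0}u_1(1+\epsilon_0)^{-j}/z^*$. Fix $u_1$ so that this is at most $1/2$.

Now start from any state. Between large blocks we have $q\le u$, so $1-\max_iw_i$ is a nonnegative supermartingale. By Markov's inequality, with probability at least $1-(1+\epsilon_0)^{-1/2}$ it has grown by at most a factor $(1+\epsilon_0)^{1/2}$ when the next large block arrives. The current leader wins that block with probability at least $1/n$.

A fixed number of consecutive such successes brings $u$ below $u_1$. The conditional probability of monopoly is therefore bounded below at all times, and Lévy's law applies. $\square$

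## F Proof of Claim 5

**Part 1.** The condition $n<N(0)$ is equivalent to $\theta>r_n$, so Lemma 4 applies. For large $t$ we have $r\le\theta-c$. By (2), an agent with a sufficiently small share does not stake, and by (12) its share increases. So no share tends to $0$, and the limit is uniform on all agents. As in Lemma 5, $b$ is eventually bounded. Hence $|p_i-p_j|\le b|w_i-w_j|\to0$.

**Part 2.** Here $\theta<1$, and we consider only large $t$. Define
$$\phi_w(y)=\sum_i(y-1+\sigma_1w_i)_+-y,\qquad G(w)=\phi_w(\theta).$$
The function $G$ is symmetric, convex and Lipschitz, and $G\ge\sigma_1w_1-1$. There are two kinds of block.

- If $m=1$, then $u=1-\psi(z)$ by (11). By (12) and Lemma 2, $u'=\Phi(z)\le\Phi(0)\le1-1/\sigma_1$. So $G\ge0$ both before and after the block.
- If $m\ge2$, then $r\ge r_0$, and both $z$ and the step of $w$ are $O(\epsilon_t)$. From (2),
$$p_i=\frac{(r-1+\sigma_1w_i)_+}{r}+O(\epsilon_t),\qquad\phi_w(r)=O(\epsilon_t). \tag{14}$$

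We first show that $\liminf G(w(t))\ge0$. Fix $\delta>0$ and suppose that $G<-\delta$. Then $m\ge2$ and $\sigma_1w_1<1$, so $\phi_w(0)=0$. If $r\le\theta$, convexity gives $\phi_w(r)\le-r_0\delta$, contradicting (14). Since $\phi_w$ is $n$-Lipschitz, we get $r\ge\theta+\delta/(2n)$. Therefore $s\ge c\delta\epsilon_t$ and $\bar w\succ w$.

Because $G>0$ at the vertices, Lemma 5 shows that every stay in $\{G<-\delta\}$ ends. Each late stay begins at a value at least $-\delta-o(1)$. During a stay, $G$ has nonnegative drift by Jensen's inequality. Its martingale increments, summed over all stays, converge because $\sum\epsilon_t^2<\infty$. Hence $\liminf G\ge-\delta$ almost surely, and $\delta$ was arbitrary.

It remains to count the validators. If $m=1$, there is nothing to prove. If $m\ge2$ and $r\le\theta$, then (10) gives
$$m\le1+\frac{\sigma-1}{1-r}\le N(0)+o(1).$$
If $m\ge2$ and $r>\theta$, let $A=\{i:\sigma_1w_i>1-\theta\}$. Then
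$$G=\sigma_1w_A-(1-\theta)|A|-\theta\ge-o(1),$$
so $1\le|A|\le N(0)+o(1)$. Moreover,
$$\phi_w(r)=G+(|A|-1)(r-\theta)+\sum_{i\notin A}(r-1+\sigma_1w_i)_+ .$$
By (14), the agents outside $A$ hold a fraction $o(1)$ of the stake. Finally, an integer that is at most $N(0)+o(1)$ is eventually at most $\lfloor N(0)\rfloor$. $\square$

## G Proof of Claim 6

Lemma 4 gives the first statement. Now let $\theta=0$, so that $W_i$ changes only when $i$ wins. Since $a\ge c$ and $z\le\epsilon/\gamma(1)$, equation (2) gives
$$p_i(t)\ge c\min\{1,\ W_i(t)/R_t\}. \tag{15}$$

**The set $A$ consists of the agents who win infinitely often.** Let $h_t=\lceil1/\epsilon_t\rceil$. For $t<t'\le t+h_t$, the hypothesis on the policy gives
$$R_{t'}\le C\epsilon_tS_t(1+C\epsilon_t)^{h_t}\le C'R_t .$$
After a win at $t$, agent $i$ therefore has $W_i(t')\ge cR_{t'}$ and $p_i(t')\ge c$ throughout this window.

Let $E_{i,t}$ be the event that $i$ wins at $t$ and loses the next $h_t$ blocks. Its probability is at most $(1-c)^{h_t}=O(\epsilon_t^2)$. By Borel–Cantelli, an agent who wins infinitely often almost surely has
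$$W_i(t)\ge cR_t\quad\text{and}\quad p_i(t)\ge c\qquad\text{for all large }t. \tag{16}$$
Its share cannot tend to $0$, since the drift (3) would then sum to infinity while the martingale part converges. Conversely, the share of an agent who wins finitely often tends to $0$.

**Divergent series.** If $\sum R_t^{-1}=\infty$, then $\sum_tp_i(t)=\infty$ by (15). By the conditional Borel–Cantelli lemma, every agent wins infinitely often.

**Single survivors.** There are countably many sequences of winners in which a given agent eventually wins every block. Along any of them, that agent eventually leads and lends, and the other balances are eventually constant.

We have $1-\bar\sigma\le1-\eta\ell_1\le1$, so (11) gives $q\le CR_t^{-1/2}$. If all other agents stake everything, (11) also gives $q\ge cR_t^{-1/2}$. Otherwise $q\ge a\ge c$. Every agent stakes at every block, so the sequence has positive probability exactly when $\sum q_t<\infty$. This is equivalent to $\sum R_t^{-1/2}<\infty$.

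**Larger sets.** Let $\sum R_t^{-1}<\infty$, and let $J$ be a set of at least two agents. Let $\widetilde{\Pr}$ be the law under which the winner is drawn from $J$ with probabilities $p_i/p_J\ge p_i$. For members of $J$, the bounds on $E_{i,t}$ and the conclusion (16) also hold under $\widetilde{\Pr}$.

Condition on the members of $J$ winning in turn, starting at a large time $T$. The conditional probability that some $E_{i,t}$ with $i\in J$ and $t\ge T$ occurs is at most $n\sum_{t\ge T}(1-c)^{h_t-n}<1$. Hence the event $H$ that all members of $J$ win infinitely often has positive probability under $\widetilde{\Pr}$.

At each block, some $j\in J$ has $p_j\le1/2$. If $j$ lends, then $d_j=0$ gives $r\le2$. If it does not lend, then $z\ge w_j$. By (16), on $H$ we get $z\ge c\epsilon_t$ in both cases for large $t$. Thus $1-p_J\le(1-w_J)/z\le C/R_t$, which is summable. Therefore
$$\Pr[A=J]\ge\widetilde{\mathsf E}\Big[\mathbf 1_H\prod_tp_J(t)\Big]>0.\qquad\square$$

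## H Proof of Claim 7

We have $D\le D_0:=1+\gamma(0)+\epsilon$, so no share falls by more than a factor $D_0$ in one block.

To prove monopoly, we follow the path on which the current leader wins every later block. The order of the agents is preserved along this path. Since $p_1\ge1/n$, the path has probability at least $\exp(-n\sum_tq_t)$. By Lévy's law, it suffices to bound $\sum_tq_t$ uniformly over the states that can occur at late times.

When the leader wins, (12) gives $u-u'=(\gamma z/D)\big((r-\theta)u+\theta q\big)$. Hence
$$u-u'\ge\frac{\epsilon}{D_0}\min\{u,q\}\qquad\text{if }r\ge\theta. \tag{17}$$

**Case $\epsilon\ge\epsilon^*$.** Here $r\ge1$ and $q\ge u$, so $u$ decays geometrically along the path by (17). If the leader lends, then $q\le C\sqrt u$ by (11). If it does not, then $z\ge1/n$ and $q\le nu$. Thus $\sum q_t\le C$.

**Case $\theta\epsilon^*\le\epsilon<\epsilon^*$.** Here $z<z^*$, so $r>\epsilon/\epsilon^*\ge\theta$. Also $q\le u$. Summing (17) gives $\sum q_t\le D_0/\epsilon$.

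**Case $\epsilon<\theta\epsilon^*$.** Here $r<1$, $q\le u$ and $\epsilon/\gamma(0)<z<z^*$. Moreover, $r<\theta$ exactly when $z>z_\theta$. By (8),
$$F_A(z_\theta)=\frac{\sigma-1-(|A|-1)(1-\theta)}{\eta}-(1-w_A),$$
where $\sigma$ and $\eta$ are evaluated at $\ell=1-z_\theta$. The first term is positive exactly when $|A|<N^*$. We draw three consequences.

**(a)** *If $r<\theta$, then $m<N^*$.* For the set $A$ of stakers, (9) gives $F_A(z)=0$. Lemma 1 then gives $F_A(z_\theta)>0$.

**(b)** *There is $c_0>0$ such that $r\le\theta-c_0$ whenever some set $A$ with $|A|<N^*$ has $w_A\ge1-c_0$.* The function $F_A+1-w_A$ depends only on $|A|$ and $z$. It is positive at $z_\theta$, and hence at some fixed $z'>z_\theta$. So $F_A(z')>0$ when $1-w_A$ is small. Lemma 1 and (9) then force $z>z'$.

**(c)** *There is $c_1>0$ such that, when $r\le\theta-c_0$, every share at most $c_1$ grows by a factor of at least $1+c_1$, whoever wins.* By (2), an agent with such a share does not stake. By (12), its share is multiplied by $1-s$, and (3) gives $-s\ge\epsilon c_0/D_0$.

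*Coexistence when $n<N^*$.* Applying (b) to the set of all agents gives $r\le\theta-c_0$ at every block. Hence $z_t>z_\theta$, and (c) gives
$$w_j(t)\ge\min\{w_j(0),\ c_1/D_0\}.$$
By (3) and the strong law for bounded martingale differences,
$$\sum_{t<T}|s_t|\big(w_j(t)-p_j(t)\big)=o(T)\quad\text{almost surely}.$$
Since $c\le|s_t|\le C$, it follows that $\liminf_T T^{-1}\sum_{t<T}p_j(t)>0$. By the same strong law, the number of blocks that $j$ wins before time $T$ differs from $\sum_{t<T}p_j(t)$ by $o(T)$.

*Monopoly when $n\ge N^*$.* Let $M=\lceil N^*\rceil$, so that $2\le M\le n$. Label the agents in decreasing order of wealth and let $c_2=\min\{c_1,c_0/n\}$.

If $w_M\le c_2$, then (b) applies to the $M-1$ richest agents, and so (c) applies. Whether or not $w_M\le c_2$, the $M$th largest share after the block is therefore at least $\min\{(1+c_1)w_M,\ c_2/D_0\}$. So $w_M\ge c_2/D_0$ from some deterministic time on.

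From such a state, follow the path on which the leader always wins. Let $u_\theta=1-\psi(z_\theta)$, and define
$$L_1=(u-u_\theta)_+,\qquad L_2=\log(w_2/w_M).$$
Both are nonnegative and start below a constant. By (12), $L_2$ never increases, because $p_2/w_2\ge p_M/w_M$. Note also that $c\le z\le\chi\le\psi\le1$.

- **If $r\ge\theta$,** then $z\le z_\theta$, and (11) gives $u-u_\theta\ge\chi q\ge cq$. By (17), also $u-u'\ge cq$. So $L_1$ falls by at least $cq$.

- **If $r<\theta$,** then $z>z_\theta$. By (11), (12) and Lemma 2,
$$u'\le\frac{(1+\theta\gamma)u}{D}\le\Phi(z)+Cq\le\Phi(z_\theta)+Cq=u_\theta+Cq,$$
where we used $D=1+\theta\gamma$ at $z_\theta$. So $L_1$ rises by at most $Cq$. By (a), $p_M=0$, so the ratio $w_2/w_M$ is multiplied by
$$1-\frac{\theta\gamma z\,p_2}{(1+\theta\gamma)w_2}\le1-cq .$$
Here we used $\theta\gamma z>\epsilon$ and $p_2\ge q/n$. So $L_2$ falls by at least $cq$.

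For a large constant $K$, the nonnegative quantity $L_1+KL_2$ therefore falls by at least $cq$ at every block. Hence $\sum q_t\le C$, and monopoly occurs almost surely. $\square$
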